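# NOISE-CALIBRATED DISPERSION: A SHORT PROOF FROM ONE COLLINEARITY IDENTITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Class prototypes held by different clients disagree both because their populations differ and because their samples are finite. The main theorem of FedNASC (Anonymous, 2026) states that subtracting a split-half noise floor isolates the first effect in expectation, up to noise-dependent errors. Its original proof uses six lemmas, beginning with a Taylor expansion of the normalization map. We give an elementary proof with one lemma. A vector is parallel to its normalization, and this exact relation determines the mean of a noisy prototype to the required order. One inner product of two such means then gives the prototype noise, the split-half statistic, and the cross-client distance. We recover the whole theorem, including its fitted-encoder clause, with the same error terms. A separate short argument removes its boundedness assumption.

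## 1 INTRODUCTION

Prototype-based federated learning summarizes each class on each client by a mean feature vector (Tan et al., 2022). With few examples these vectors are noisy, and their dispersion can overstate the differences between clients. FedNASC (Anonymous, 2026) measures the noise by comparing two halves of each local sample, and subtracts the result from the observed dispersion. Its main theorem justifies this subtraction. It appears there as Theorem 1, and in full as Lemma 12 and Theorem 14.

For unnormalized means and squared Euclidean distance, the correction would be exact, because independent variances add. The difficulty comes from normalization, which divides each prototype by a random length. The original proof expands the reciprocal of that length. It then treats angular noise, mean shrinkage, split halves, and client pairs in separate lemmas.

We eliminate the length instead. If $p=x/\|x\|$, then for every vector $\mu$,
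$$\langle x,\mu\rangle\,p=\langle p,\mu\rangle\,x .$$
This identity has no denominator and no square root, and it gives the mean of $p$ in a few lines.

This note makes three contributions.

- We obtain the mean of a prototype from the identity above and elementary norm inequalities, without calculus.
- We prove the theorem by evaluating one formula at three pairs: a prototype and its population direction, two halves of a sample, and two clients.
- We show that the almost-sure bound on the perturbations is unnecessary.

## 2 RELATED WORK

**Attenuation and split-half noise floors.** The attenuation of a correlation by independent errors goes back to Spearman (1904), and split-half reliability to Spearman (1910) and Brown (1910). Mitra & Kumar (2026) and Varshney (2026) give vector versions for the cosine between two estimates of a common direction under isotropic noise. Both replace the random norms by their root-mean-square values, without proving an error bound for that step. The closest work is Anonymous (2026), which contains the only earlier proof of the theorem that we know. The model, the estimator, and the plan of combining mean shrinkage with independence and pairwise averaging come from that paper. We shorten the argument and assume none of its lemmas.

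**Ratios and normalized vectors.** Clearing a random denominator rather than expanding it is a classical device. Hartley & Ross (1954) used it to find the exact bias of the ratio estimator, and our identity applies the same idea on the sphere. We also use the normalization inequality of Massera & Schäffer (1958), which appears in Remark 5 of Anonymous (2026). Its short proof is included below.

## 3 METHODOLOGY

### 3.1 PROBLEM FORMULATION

Fix a class and a round. Write $\mathrm{Norm}(x)=x/\|x\|$, and let $\delta(u,u')=1-\langle u,u'\rangle$ for unit vectors $u,u'$.

Client $k$ has a unit population direction $\mu_k$ and $n_k\ge2$ examples, split into halves of sizes $m_k^{(1)}=\lfloor n_k/2\rfloor$ and $m_k^{(2)}=\lceil n_k/2\rceil$. These quantities are fixed. The full prototype $p_k$ and the half prototypes $p_k^{(1)},p_k^{(2)}$ are random unit vectors. The prototype noise and the split-half statistic are
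$$\nu_k=\mathbb E\,\delta(p_k,\mu_k),\qquad \widehat\nu_k=\chi_k\,\delta\big(p_k^{(1)},p_k^{(2)}\big),\qquad \chi_k=\frac{2m_k^{(1)}m_k^{(2)}}{n_k^2}\le\frac12. \tag{1}$$
Put $\nu_{\max}=\max_k\nu_k$.

For at least two clients, take positive weights $w_k$ with sum one; FedNASC uses $w_k\propto\sqrt{n_k}$. Let $Z=1-\sum_kw_k^2$. The numbers $\lambda_{ij}=w_iw_j/Z$ sum to one over ordered pairs $i\ne j$. The population dispersion, observed dispersion, and noise floor are
$$D^\star=\sum_{i\ne j}\lambda_{ij}\,\delta(\mu_i,\mu_j),\qquad \widetilde d=\sum_{i\ne j}\lambda_{ij}\,\delta(p_i,p_j),\qquad \widetilde\nu=\sum_{i\ne j}\lambda_{ij}\,\frac{\widehat\nu_i+\widehat\nu_j}{2}. \tag{2}$$
These are Eqs. (74)–(76) of Anonymous (2026).

### 3.2 FIXED-MAP PERTURBATION MODEL

Fix constants $C_{\rm mom},C_{\rm rt}>0$. For a unit vector $\mu$ and a random vector $\xi$, write $\xi=a\mu+b$ with $b\perp\mu$. We call $p=\mathrm{Norm}(\mu+\xi)$ a *prototype at $\mu$ with level $v$* if $\mu+\xi\ne0$ almost surely and
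$$\mathbb E\xi=0,\qquad \mathbb E\|b\|^2=v<\infty,\qquad \mathbb E\|\xi\|^3\le C_{\rm mom}v^{3/2},\qquad \|\mathbb E[ab]\|\le C_{\rm rt}v^{3/2}. \tag{3}$$

**Assumption 1 (Prototype perturbations).**

1. *The vectors $p_k,p_k^{(1)},p_k^{(2)}$ are prototypes at $\mu_k$, with levels $v_k=\sigma_k^2/n_k$ and $v_k^{(h)}=\sigma_k^2/m_k^{(h)}$ for $h=1,2$.*
2. *The two half prototypes of a client are independent, as are $p_i$ and $p_j$ for $i\ne j$.*
3. *Every perturbation satisfies $\|\xi\|\le1/2$ almost surely.*

This is Assumption 8 of Anonymous (2026), with the centering of the half perturbations made explicit. That paper uses this centering in the proof of its Lemma 12. It is necessary, since otherwise both halves could share one constant tangent perturbation, giving $\widehat\nu_k=0$ while $\nu_k$ is small and positive.

## 4 THEORETICAL ANALYSIS

Throughout, $O(t)$ denotes a scalar or vector of norm at most $Ct$, where $C$ depends only on $C_{\rm mom}$ and $C_{\rm rt}$. In particular, $C$ does not depend on the dimension, the supports, the weights, or the number of clients. All proofs are in Appendix A.

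**Theorem 2 (Noise-calibrated dispersion; Anonymous, 2026).** *Under Assumption 1,*
$$\mathbb E[\widehat\nu_k]=2\nu_k+O(\nu_k^{3/2}), \tag{4}$$
*and, for at least two clients,*
$$\mathbb E[\widetilde d-\widetilde\nu]=D^\star+O(\nu_{\max}D^\star)+O(\nu_{\max}^{3/2}). \tag{5}$$

An encoder fitted on the sample that it summarizes need not satisfy Assumption 1. The original theorem covers this case by comparison with a fixed reference encoder.

**Corollary 3 (Fitted encoder; Anonymous, 2026).** *Let a reference encoder satisfy Assumption 1. Suppose that, almost surely, every $\mu_k,p_k,p_k^{(1)},p_k^{(2)}$ of the fitted encoder lies within distance $\alpha$ of its reference counterpart. Then (4) and (5) hold for the fitted encoder with an additional error $O(\alpha)$.*

In the original notation, $\alpha=a_{{\rm rep},c}$ and $\delta_{{\rm rep},c}=5\alpha$, so this gives Eq. (87) of that paper. Theorem 2 and Corollary 3 together form the complete original result. The next statement goes beyond it and is not used in its proof.

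**Proposition 4 (Unbounded perturbations).** *Theorem 2 and Corollary 3 remain true without item 3 of Assumption 1.*

## 5 COMPARISON WITH THE ORIGINAL PROOF

Table 1 matches the steps of the two proofs. There are two savings. First, the collinearity identity yields the second-order approximation of the normalization map without a series computation. Second, we work with the level $v$ until the last step, whereas the original proof converts back and forth between $v$ and $\nu$. The level scales exactly with the sample size, so the three distance computations become one.

Table 1: Steps of the original proof and their replacements.

| Anonymous (2026) | This note |
|---|---|
| Lemma 7 (Taylor expansion) and Lemma 11 (mean shrinkage) | Identity (8), substituted into itself |
| Lemma 10 (two-sided comparison of noise scales) | A one-sided bound, by projection |
| Lemma 9 (angular noise) | Eq. (9) at $(p_k,\mu_k)$ |
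| Lemma 12 (split-half scale) | Eq. (9) at $(p_k^{(1)},p_k^{(2)})$ |
| Lemma 13 (pairwise decomposition) | Eq. (9) at $(p_i,p_j)$ |

## 6 CONCLUSION

Noise calibration rests on one fact: normalization shrinks the mean of a prototype by the factor $1-v/2$, up to $O(v^{3/2})$. Independent prototypes multiply their factors, and two halves of one sample measure the resulting loss.

Two limitations of the original statement remain. It concerns only the expectation of the difference before smoothing and truncation. It also assumes the last condition in (3), which is a real restriction. If $\xi$ is a mean of $n$ i.i.d. centered vectors, then $\mathbb E[ab]$ is $1/n$ times a fixed vector, so the condition holds uniformly in $n$ only when that vector is zero.

## A PROOFS

**Relation to the main-text results.** Sections A.1–A.3 prove Theorem 2. Section A.4 proves Corollary 3, and Section A.5 proves Proposition 4.

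### A.1 PRELIMINARIES

For unit vectors, $\delta(u,u')=\frac12\|u-u'\|^2\le\|u-u'\|\le2$. For nonzero $x,y$,
$$\|\mathrm{Norm}(x)-\mathrm{Norm}(y)\|\le 2\|x-y\|/\|y\|. \tag{6}$$
To see this, rescale both vectors so that $\|y\|=1$. Then $\|\mathrm{Norm}(x)-x\|=\big|\|y\|-\|x\|\big|\le\|x-y\|$, and the triangle inequality gives (6).

### A.2 THE MEAN OF A PROTOTYPE

**Lemma 5 (Shrinkage).** *Let $p$ be a prototype at $\mu$ with level $v$, and let $\nu=\mathbb E\,\delta(p,\mu)$. Then*
$$\big\|\mathbb Ep-(1-\tfrac v2)\mu\big\|\le(C_{\rm rt}+17C_{\rm mom})\,v^{3/2}. \tag{7}$$
*If $\|\xi\|\le1/2$ almost surely, then also $v\le\frac92\nu$.*

*Proof.* Put $r=\|\xi\|$, $\zeta=p-\mu$, and $\ell=\delta(p,\mu)=\frac12\|\zeta\|^2$. We have $|a|,\|b\|\le r$, and (6) gives $\|\zeta\|\le2r$. Hence $\ell\le2r^2$ and $\ell\le2r$.

Since $x=\mu+\xi$ is parallel to $p$, we have $\langle x,\mu\rangle p=\langle p,\mu\rangle x$. This reads $(1+a)(\mu+\zeta)=(1-\ell)(\mu+\xi)$, or
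$$\zeta=b-\ell\mu-a\zeta-\ell\xi. \tag{8}$$
Each of the last three terms has norm at most $2r^2$, so $\|\zeta-b\|\le6r^2$. Returning to the same three terms with this bound,
$$\big|\ell-\tfrac12\|b\|^2\big|=\tfrac12|\langle\zeta-b,\zeta+b\rangle|\le9r^3,\qquad \|a\zeta-ab\|\le6r^3,\qquad \|\ell\xi\|\le2r^3 .$$
Thus $\zeta$ lies within $17r^3$ of $b-\frac12\|b\|^2\mu-ab$. Taking expectations and using (3), which includes $\mathbb Eb=0$, proves (7).

For the last claim, project $\mu+\xi=\|x\|(\mu+\zeta)$ onto $\mu^\perp$. This gives $\|b\|\le\|x\|\|\zeta\|\le\frac32\|\zeta\|$, so $v\le\frac94\mathbb E\|\zeta\|^2=\frac92\nu$. ∎

### A.3 NOISE-CALIBRATED DISPERSION

*Proof of Theorem 2.* Let $p,p'$ be independent prototypes at $\mu,\mu'$ with levels $v,v'\le2$. This covers the levels in Assumption 1, which are at most $1/4$. Independence, (7), and $\|\mathbb Ep'\|\le1$ give
$$\mathbb E\langle p,p'\rangle=\langle\mathbb Ep,\mathbb Ep'\rangle=(1-\tfrac v2)(1-\tfrac{v'}2)\langle\mu,\mu'\rangle+O(v^{3/2}+v'^{3/2}).$$
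The error term absorbs $vv'\le v^2+v'^2$. Therefore
$$\mathbb E\,\delta(p,p')=\frac{v+v'}2+\Big(1-\frac{v+v'}2\Big)\delta(\mu,\mu')+O(v^{3/2}+v'^{3/2}). \tag{9}$$
We apply (9) to three pairs.

*A prototype and its direction.* The constant $\mu_k$ is a prototype at $\mu_k$ with level zero, so $2\nu_k=v_k+O(v_k^{3/2})$.

*Two halves.* Both are prototypes at $\mu_k$. Their levels are at most $3v_k$, because $\lfloor n_k/2\rfloor\ge n_k/3$. By (1), $\chi_k(v_k^{(1)}+v_k^{(2)})/2=v_k$. Hence
$$\mathbb E[\widehat\nu_k]=v_k+O(v_k^{3/2}). \tag{10}$$
Together with the first case and $v_k\le\frac92\nu_k$, this proves (4).

*Two clients.* Apply (9) to $p_i,p_j$ and subtract the average of (10) for $i$ and $j$. The leading term of (9) cancels. Since $v_i,v_j\le\frac92\nu_{\max}$, what remains is
$$\mathbb E\Big[\delta(p_i,p_j)-\frac{\widehat\nu_i+\widehat\nu_j}2\Big]=\big(1+O(\nu_{\max})\big)\,\delta(\mu_i,\mu_j)+O(\nu_{\max}^{3/2}).$$
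As $\delta(\mu_i,\mu_j)\ge0$, averaging with the weights $\lambda_{ij}$ proves (5). ∎

### A.4 TRANSFER TO THE FITTED ENCODER

*Proof of Corollary 3.* Moving each of two unit vectors by at most $\alpha$ on the sphere changes their inner product by at most $2\alpha$. By (1) and (2), each of $\nu_k,\widehat\nu_k,\nu_{\max},D^\star,\widetilde d,\widetilde\nu$ therefore differs from its reference value by at most $2\alpha$. All of them lie in $[0,2]$, where the maps $(s,t)\mapsto st$ and $s\mapsto s^{3/2}$ are Lipschitz. Apply Theorem 2 to the reference encoder and replace each quantity by its fitted value, at total cost $O(\alpha)$. If the fitted $D^\star$ is random, the resulting bound holds almost surely. ∎

The original paper assumes that the two normalized feature maps differ pointwise by at most $\varepsilon_{\rm rep}$, and that all relevant feature means have norm at least $r_{\rm mean}$. Corresponding means then differ by at most $\varepsilon_{\rm rep}$. By (6), the hypothesis of Corollary 3 holds with $\alpha$ equal to the maximum of $2\varepsilon_{\rm rep}/r_{\rm mean}$ over clients, which is that paper's $a_{{\rm rep},c}$.

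### A.5 UNBOUNDED PERTURBATIONS

*Proof of Proposition 4.* Item 3 of Assumption 1 was used only to obtain $v_k=O(\nu_k)$ and to keep the levels at most $2$. We may assume $C_{\rm mom}\ge1$. Set $\nu_0=1/(16C_{\rm mom}^2)$.

The differences bounded in (4) and (5) have absolute value at most $4$. Thus (4) is automatic when $\nu_k>\nu_0$, and (5) is automatic when $\nu_{\max}>\nu_0$. It now suffices to show, in the notation of Lemma 5, that $\nu\le\nu_0$ implies $v\le8\nu$. The full level is then at most $1/2$, and the half levels are at most $3/2$.

Let $q$ be the projection of $p$ onto $\mu^\perp$. Then $\|q\|\le\min\{1,\|\zeta\|\}$, so $\mathbb E\|q\|^3\le\mathbb E\|q\|^2\le2\nu$. From $\|b\|=\|x\|\|q\|\le(1+r)\|q\|$ and $\|b\|\le r$ we get
$$\|b\|^2\le\|b\|\|q\|+r^2\|q\|.$$
The Cauchy–Schwarz and Hölder inequalities, with (3), give
$$v\le\sqrt{2\nu v}+(\mathbb Er^3)^{2/3}(2\nu)^{1/3}\le\sqrt{2\nu v}+(2C_{\rm mom}^2\nu)^{1/3}\,v\le\sqrt{2\nu v}+\frac v2 .$$
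Hence $v\le8\nu$, and the arguments of Sections A.3 and A.4 apply with $8$ in place of $\frac92$. ∎
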